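# A Short Convergence Proof for Convex Byzantine Stochastic Variance Reduced Gradient

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the convergence theorem of Bulusu, Li and Varshney for stochastic variance reduced gradient (SVRG) with Byzantine workers. One concentration bound and one triangle inequality control both error terms, and expanding one square then gives the rate. The proof needs neither a projection nor a bounded domain, and it removes the number of iterations from the logarithm in the high-probability bound. The published inequalities need two corrections, which we justify by examples. The claimed iteration complexity holds unchanged.**

***Index Terms*—Byzantine workers, SVRG, Distributed convex optimization, Martingale concentration**

## I. Introduction

When a learning problem is spread over many workers, a central node must act on gradients that it cannot verify. Plain averaging lets a single dishonest worker steer the iterates anywhere. One defense is to keep running statistics of each worker's reports and to discard any worker whose statistics stray from those of the majority.

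Bulusu, Li and Varshney [1] combined this defense with the SVRG method of [2]. Their main result [1, Theorem III.2] concerns a smooth convex objective and $n$ workers, of which a fraction $\alpha<1/2$ are Byzantine. It gives accuracy $\gamma$ after
$$T=\tilde O\Big(\frac1\gamma+\frac1{n\gamma^2}+\frac{\alpha^2}{\gamma^2}\Big)$$
iterations. Most of the difficulty lies in a lemma bounding two error terms, which [1] states without proof, referring to the method of Alistarh, Allen-Zhu and Li [3].

*Related Work:* The closest earlier proof, and the simplest we know, is the one in [3] for projected stochastic gradient descent. It sets up three concentration events, comprising eight assertions, with union bounds over time. It then treats the two error terms separately and inserts them into a mirror descent inequality. From [3] we take the filter, the error terms, the use of Pinelis' inequality [4], and the idea of judging a Byzantine worker at its last accepted report. Our acceptance radius for vectors is twice the radius that defines their median, as in the non-convex analyses [5], [6]. The simplified theory in [7] concerns a different class of aggregation rules and convergence to stationary points. Our one-step estimate is the textbook one for gradient descent [8, Section 2.1], with an error term added. Confining stochastic iterates to a ball by induction is also a known device [9], [10].

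*Contributions:* We observe that the three tests of the filter control three seminorms of a worker's error sequence, and that the same seminorms control both error terms. For honest workers each seminorm, including the root of the sum of squared errors, is the norm of a martingale. A single concentration statement therefore suffices, with no union bound over time. The optimization step tracks only the distance to the minimizer. It replaces the chain (9)–(17) of [1] and also shows that the iterates stay bounded, which the error bounds require and [1] does not establish. Pinelis' inequality is the only non-elementary result we cite.

## II. System Model

A central node communicates synchronously with $n$ workers. An unknown fixed set $\mathcal G\subseteq[n]$ of at least $(1-\alpha)n$ workers is honest, where $\alpha<1/2$. The others may collude and send arbitrary vectors, even after seeing the current honest reports.

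*Problem Formulation:* The task is to solve
$$\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$
where $f_i$ is the average of the sample functions $f_i(\cdot,\xi)$ of worker $i$. The function $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$ with $\|x_0-x^*\|\le\mu$.

We number the iterations $j=0,\dots,T-1$ consecutively across epochs. Given the iterate $x_j$ and the current snapshot $\tilde x$, an honest worker draws a fresh sample $\xi_{i,j}$ and reports
$$\zeta_{i,j}=\nabla f_i(x_j,\xi_{i,j})-\nabla f_i(\tilde x,\xi_{i,j})+\nabla f_i(\tilde x). \tag{2}$$
For every worker, let $w_{i,j}=\zeta_{i,j}-\nabla f(x_j)$ be the error in its report. Given the history $\mathcal F_j$ before iteration $j$, the honest reports are independent and satisfy
$$\mathbb E[w_{i,j}\mid\mathcal F_j]=0,\qquad \|w_{i,j}\|\le K\qquad(i\in\mathcal G). \tag{3}$$
The bound is assumed in [1, Section II], and unbiasedness for $\nabla f$ is invoked after equations (11) and (12) there. We use (2) only through (3).

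## III. Byzantine SVRG

The central node maintains a set $\mathcal G_j$ of trusted workers, starting from $\mathcal G_{-1}=[n]$, and takes the step
$$x_{j+1}=x_j-\frac\eta n\sum_{i\in\mathcal G_j}\zeta_{i,j}. \tag{4}$$
The thresholds of the filter are left unspecified in [1]. To set them, fix $\delta\in(0,1)$, a radius $D\ge\mu$, and any $R\ge\log(12n/\delta)$. The value $R=\log(16nT/\delta)$ of [1] is allowed. Put
$$r=K\sqrt{2TR},\qquad B=r\Big(\frac1{\sqrt n}+5\alpha\Big),\qquad \mathcal X=\{x:\|x-x_0\|\le D\}.$$
Since $R\ge2$, we have $r\ge2K\sqrt T$.

*Updating set $\mathcal G_j$:* At iteration $j$, the running statistics of worker $i\in[n]$ are
$$\Theta_i=\sum_{l\le j}\zeta_{i,l},\qquad \Xi_i=\sum_{l\le j}\langle\zeta_{i,l},x_l-x_0\rangle .$$
Call one of $n$ given vectors a *$\rho$-median* if more than $n/2$ of them lie within $2\rho$ of it. Let $\Theta_{med}$ be an $r$-median of the $\Theta_i$, and let $\nabla_{med}$ be a $K$-median of the $\zeta_{i,j}$. If none exists, the choice is arbitrary. Let $\Xi_{med}$ be the ordinary median of the $\Xi_i$. Then
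$$\mathcal G_j=\{i\in\mathcal G_{j-1}:\ \|\Theta_i-\Theta_{med}\|\le4r,\ \ |\Xi_i-\Xi_{med}|\le2Dr,\ \ \|\zeta_{i,j}-\nabla_{med}\|\le4K\}. \tag{5}$$
This is the filter of [1] with $\tau_\Theta=4r$ and $\tau_\Xi=2Dr$. An $r$-median is one of the choices of $\Theta_{med}$ permitted there.

*Median Property:* Suppose that all honest values of a statistic lie within $\rho$ of a point $v$. We use only that they form a majority.

- A scalar median lies within $\rho$ of $v$. A test of radius $2\rho$ around it therefore accepts every honest value, and accepts only values within $3\rho$ of $v$.
- For vectors, every honest value is a $\rho$-median. Any $\rho$-median is within $2\rho$ of some honest value, hence within $3\rho$ of $v$. A test of radius $4\rho$ around it therefore accepts every honest value, and accepts only values within $7\rho$ of $v$.

**Algorithm 1** Byzantine SVRG

> **Input:** $x_0$, step size $\eta$, epoch length $m$, number of iterations $T$.
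>
> For $j=0,\dots,T-1$:
> 1. If $m$ divides $j$, set $\tilde x=x_j$ and have the workers compute $\nabla f_i(\tilde x)$.
> 2. Collect the reports $\zeta_{i,j}$, $i\in[n]$.
> 3. Form $\mathcal G_j$ by (5) and $x_{j+1}$ by (4).
>
> **Output:** $z=\frac1T\sum_{j<T}x_j$.

Each epoch starts where the previous one ended. This is the case $p_m=1$ of the pseudocode in [1], which the telescoping sum in its proof presupposes. Arbitrary restart weights cannot be allowed, since $p_0=1$ would return to $x_0$ in every epoch.

Write $e_j=\frac1n\sum_{i\in\mathcal G_j}w_{i,j}$. The two error terms after $k$ iterations are
$$\epsilon_1(k)=n\sum_{j<k}\langle e_j,x_j-x^*\rangle,\qquad \epsilon_2(k)=\frac1T\sum_{j<k}\|e_j\|^2. \tag{6}$$
The statements in [1] combine an expectation with a failure probability. As in [3], we work with the realized quantities, so $\epsilon_1$ retains the mean-zero honest noise. Corollary III.3 gives a bound in expectation.

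We use the following case of [4, Theorem 3.5]. If $X_1,\dots,X_\ell$ are martingale differences in a Euclidean space of any dimension, and $\|X_t\|\le K$, then
$$\Pr\Big[\max_{k\le \ell}\|X_1+\dots+X_k\|>K\sqrt{2\ell R}\Big]\le2e^{-R}. \tag{7}$$

**Lemma III.1.** *With probability at least $1-\delta$, the following holds for every $k\le T$ such that $x_0,\dots,x_{k-1}\in\mathcal X$. We have $\mathcal G\subseteq\mathcal G_j$ for all $j<k$, and*
$$\frac{|\epsilon_1(k)|}n\le(\mu+D)B,\qquad \sqrt{T\epsilon_2(k)}\le\frac r{\sqrt n}+7\alpha K\sqrt T\le B .$$

*Proof.* Let $u_j=(x_j-x_0)/\max\{D,\|x_j-x_0\|\}$. This vector is determined by $\mathcal F_j$, has norm at most $1$, and equals $(x_j-x_0)/D$ when $x_j\in\mathcal X$. For a sequence of vectors $v=(v_j)$, define the triple of seminorms
$$N_k(v)=\bigg(\Big\|\sum_{j<k}v_j\Big\|,\ \ \Big|\sum_{j<k}\langle v_j,u_j\rangle\Big|,\ \ \Big(\sum_{j<k}\|v_j\|^2\Big)^{1/2}\bigg).$$
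We compare triples coordinatewise and write $w_i=(w_{i,j})_j$.

Fix $A\subseteq\mathcal G$ and reveal the $T|A|$ errors $w_{i,j}$, $i\in A$, one at a time, in order of iteration. By (3), they are martingale differences bounded by $K$. So are the scalars $\langle w_{i,j},u_j\rangle$. So are the vectors of $(\mathbb R^d)^T$ that have $w_{i,j}$ in block $j$ and zeros elsewhere. The coordinates of $N_k(\sum_{i\in A}w_i)$ are norms of partial sums of these three sequences. By (7), except with probability $6e^{-R}$,
$$N_k\Big(\sum_{i\in A}w_i\Big)\le\sqrt{|A|}\,(r,r,r)\qquad\text{for all }k\le T. \tag{8}$$
Assume (8) for $A=\mathcal G$ and for each honest singleton. This fails with probability at most $6(n+1)e^{-R}\le\delta$. The rest of the argument is deterministic.

Let $x_0,\dots,x_{k-1}\in\mathcal X$ and $j<k$. The three statistics in (5) differ from those of a worker reporting exact gradients by
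$$\sum_{l\le j}w_{i,l},\qquad D\sum_{l\le j}\langle w_{i,l},u_l\rangle,\qquad w_{i,j}.$$
For honest $i$, these have norms at most $r$, $Dr$ and $K$. By the median property, no honest worker is removed, and for every $i\in\mathcal G_j$ the norms are at most $7r$, $3Dr$ and $7K$.

For a Byzantine worker $i$, let $\bar w_i$ be the sequence $w_i$ with zeros from the iteration of its removal onward. The bounds at its last accepted iteration before $k$ control the first two seminorms, and every nonzero term with $j<k$ has norm at most $7K$. Thus $N_k(\bar w_i)\le(7r,3r,7K\sqrt T)$. In the first $k$ iterations, $ne=\sum_{i\in\mathcal G}w_i+\sum_{i\notin\mathcal G}\bar w_i$. The triangle inequality gives
$$N_k(e)\le\frac{(r,r,r)}{\sqrt n}+\alpha\,(7r,\,3r,\,7K\sqrt T). \tag{9}$$
The third coordinate is the bound on $\epsilon_2$. Since $x_j-x^*=(x_0-x^*)+Du_j$ and $\mu\le D$, the first two give
$$\frac{|\epsilon_1(k)|}n\le(\mu+D)\frac r{\sqrt n}+(7\mu+3D)\alpha r\le(\mu+D)B.\qquad\square$$

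We can now state the convergence theorem. Part (a) gives the two inequalities of [1, Theorem III.2], with the corrections explained below. The case $D=\mu$ corresponds to the description of $\mu$ in [1] as the diameter. Part (b) makes no assumption on the iterates.

**Theorem III.2.** *Let $0<\eta\le1/(2L)$ and $V=4R/n+32\alpha^2$. With probability at least $1-\delta$, the following hold.*

*(a) If $x_0,\dots,x_{T-1}\in\mathcal X$, then*
$$(1-\alpha)\big(f(z)-f(x^*)\big)\le\frac{\mu^2}{2\eta T}+\frac{|\epsilon_1(T)|}{Tn}+\eta\,\epsilon_2(T). \tag{10}$$
*If, in addition, $D=\mu$ and $\eta=1/\sqrt{TV}$, which is the step size of [1], then*
$$f(z)-f(x^*)\le\frac{(\mu^2+3\mu K+5K^2)\sqrt V+32\alpha K\mu\sqrt R}{\sqrt T}. \tag{11}$$

*(b) If $D=\max\{3\mu,9\eta B\}$, then all iterates lie in $\mathcal X$, so (10) holds, and $f(z)-f(x^*)\le4D^2/(9\eta T)$. In particular, $\eta=\min\{\frac1{2L},\frac\mu{3B}\}$ gives*
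$$f(z)-f(x^*)\le\frac{8L\mu^2}T+17K\mu\Big(\frac1{\sqrt n}+5\alpha\Big)\sqrt{\frac RT}. \tag{12}$$

The condition $\eta\le1/(2L)$ is also used in [1], after its equation (15).

*Proof.* Put $g_j=\nabla f(x_j)$, $\Delta_j=f(x_j)-f(x^*)$ and $c_j=|\mathcal G_j|/n\le1$, so that $x_{j+1}=x_j-\eta(c_jg_j+e_j)$. At the point $y=x^*+g_j/L$, convexity and smoothness give
$$f(x_j)+\langle g_j,y-x_j\rangle\le f(y)\le f(x^*)+\frac{\|g_j\|^2}{2L}.$$
Hence $\langle g_j,x_j-x^*\rangle\ge\Delta_j+\|g_j\|^2/(2L)$. Expanding the square and using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, we obtain
$$\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-2\eta c_j\Delta_j-2\eta\langle e_j,x_j-x^*\rangle+2\eta^2\|e_j\|^2. \tag{13}$$
Here we dropped $\|g_j\|^2$, whose coefficient is $2\eta^2c_j^2-\eta c_j/L\le0$.

Work on the event of Lemma III.1. If $x_0,\dots,x_{k-1}\in\mathcal X$, then $c_j\ge1-\alpha$ for $j<k$, and summing (13) yields
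$$\|x_k-x^*\|^2+2\eta(1-\alpha)\sum_{j<k}\Delta_j\le\mu^2+\frac{2\eta|\epsilon_1(k)|}n+2\eta^2T\epsilon_2(k). \tag{14}$$

(a) Taking $k=T$ and applying Jensen's inequality gives (10). For $D=\mu$, Lemma III.1 and the Cauchy–Schwarz inequality give
$$\frac{2|\epsilon_1(T)|}{Tn}\le\frac{4\mu B}T\le\frac{3\mu K\sqrt V+32\alpha K\mu\sqrt R}{\sqrt T},$$
$$2\epsilon_2(T)\le2K^2\big(\sqrt{2R/n}+7\alpha\big)^2\le2K^2\Big(\frac12+\frac{49}{32}\Big)V\le5K^2V.$$
Substituting these in (10), with $1-\alpha\ge1/2$, gives (11).

(b) Now $\mu\le D/3$ and $\eta B\le D/9$. By Lemma III.1, the right side of (14) is at most
$$\mu^2+2\eta B(\mu+D)+2\eta^2B^2\le\frac{9+24+2}{81}D^2<\Big(\frac{2D}3\Big)^2.$$
Therefore $\|x_k-x_0\|\le2D/3+\mu\le D$, and by induction every iterate lies in $\mathcal X$. At $k=T$, the same bound and Jensen's inequality give $\eta T(f(z)-f(x^*))\le4D^2/9$. For the stated step size, $D=3\mu$ and $1/\eta\le2L+3B/\mu$. This gives (12), since $12\sqrt2<17$. $\square$

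The iteration complexity in expectation follows by bounding the loss on the exceptional event.

**Corollary III.3.** *Choose $D$ and $\eta$ as for (12), with $R=2\log(6nT)$. Then*
$$\mathbb E[f(z)-f(x^*)]\le\frac{9L\mu^2}T+17K\mu\Big(\frac1{\sqrt n}+5\alpha\Big)\sqrt{\frac RT}.$$
*Thus $T=\tilde O\big(\frac{L\mu^2}\gamma+\frac{K^2\mu^2}{n\gamma^2}+\frac{\alpha^2K^2\mu^2}{\gamma^2}\big)$ iterations suffice for expected error at most $\gamma$.*

*Proof.* By (3) and the median property, the last test in (5) always ensures $\|e_j\|\le7K$. By (13) with $e_j$ replaced by $0$, the exact part of a step does not increase the distance to $x^*$. Since $\eta\le\mu/(3B)$ and $B\ge2K\sqrt{T/n}$,
$$\|z-x^*\|\le\mu+7\eta KT\le\tfrac{13}6\mu\sqrt{nT}.$$
By smoothness, $f(z)-f(x^*)\le3L\mu^2nT$ always. Apply (12) with $\delta=1/(3nT^2)$. The exceptional event contributes at most $L\mu^2/T$. $\square$

*The Role of the Diameter:* Projecting each step onto $\mathcal X$, as in [3], enforces the hypothesis of part (a). The proof is unchanged, because projection does not increase the distance to $x^*$. Without projection, the bound (12) is at most four times the bound (11) whenever $1/\sqrt{TV}\le1/(2L)$. Part (b) also applies to the step size $1/\sqrt{TV}$ itself. It then gives $\max\{4\mu^2,72K^2R\}\sqrt{V/T}$, which is the same rate up to a logarithmic factor.

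*Corrections to the Published Statement:* The two upper bounds printed in [1] are
$$\frac{\mu^2}{\eta T}+\frac{|\epsilon_1|}{Tn}+\eta\epsilon_2\qquad\text{and}\qquad\frac{(\mu^2+\mu)\sqrt V+32\alpha K\mu\sqrt R}{\sqrt T}.$$
Inequality (10) halves the first term and has a factor $1-\alpha$ on the left. Inequality (11) has $3\mu K+5K^2$ in place of the lone $\mu$. Neither printed bound holds literally, as the following examples show. In both, $d=L=1$ and the honest reports are exact, so expectations play no role.

1. Let $f(x)=x^2/2$ for $|x|\le0.1$ and $f(x)=0.1|x|-0.005$ otherwise. Take $n=5$, $x_0=\mu=1$, $\eta=1/2$ and $K=T=200$. One Byzantine worker always reports a huge value and is removed at once. A second always reports $-0.3$, passes every test, and cancels the three honest reports. The iterates never move, so $f(z)-f(x^*)=0.095$. The first printed bound equals $0.01+0.08+0.0032=0.0932$.

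2. Let $f(x)=x^2/2$, $n=3$ and $x_0=x^*=0$, with the step size of [1]. One Byzantine worker reports $K$ in the first iteration and exact gradients afterwards. It passes every test, and all later iterates are negative. Thus $f(z)-f(x^*)$ is positive and independent of $\mu$, while the second printed bound tends to $0$ with $\mu$.

## IV. Conclusion

The convergence of convex Byzantine SVRG follows from two inequalities. Inequality (9) bounds the error that passes through the filter. Inequality (14) converts that bound into both a convergence rate and a bound on the iterates. Together they establish the iteration complexity claimed in [1] for every $\alpha<1/2$, with high probability and in expectation. The argument applies to any gradient estimator satisfying (3), so a benefit specific to variance reduction would have to come from a sharper noise bound than the constant $K$.
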